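# A One-Swap Proof of Constant Approximation for k-Means Local Search

Claude

*Autonomous unpublished manuscript*

**Abstract.** This paper concerns local search for k-means clustering with the input points as candidate centers. Song and Rajasekaran proved that it is a constant approximation algorithm, with a ratio that tends to 50 as more centers are swapped at a time. Earlier proofs construct a family of test swaps and add up one inequality for each. We give a simpler proof, in which the pigeonhole principle picks out one improving swap. It shows that every local optimum is within a factor of 80/3 of the optimal cost, even if only single swaps are allowed. We also derive the run time $O(k^3n^2d\log n)$ from an arbitrary start, where $k$ is the number of clusters, $n$ the number of points and $d$ the dimension.

**Keywords:** k-means, local search, approximation

## 1 Introduction

In the k-means problem the input is a set $P\subset\mathbb{R}^d$ of $n$ points and an integer $k\le n$. For a finite set of centers $K$, let $K(x)$ be the center closest to $x$, with ties broken in a fixed way. For $C\subseteq P$ put

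$$\triangle^C(K)=\sum_{x\in C}\|x-K(x)\|^2 .$$

We write $\triangle(K)$ for $\triangle^P(K)$ and $\triangle^C(z)$ for $\triangle^C(\{z\})$. The goal is to minimize $\triangle(K)$ over all sets of $k$ centers. Let $K^*$ be an optimal set in $\mathbb{R}^d$, and let $O$ be a best set of $k$ input points.

Lloyd's heuristic [1] has no bounded approximation ratio, but a search that swaps centers in and out does. Arya et al. [2] showed this for the related k-median problem. They introduced the method of *test swaps*: list swaps so that each optimal center enters once and each current center leaves at most twice, and sum the inequalities stating that none of them helps.

Kanungo et al. [3] carried the method over to k-means. With approximate centroids as candidates, their ratio is essentially 25 for single swaps and tends to 9 for larger swaps. They divide the current and optimal centers into matching groups and form the test swaps within each group. Their candidate set has size exponential in $d$.

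Song and Rajasekaran [4] used the input points as candidates, which makes the run time polynomial in $n$, $k$ and $d$. Their main theorem [4, Theorem 2] says that the ratio is still constant. With the test swaps of [3], they show that a local optimum $S$ for swaps of up to $p$ centers satisfies

$$\triangle(S)\le(5+4/p)^2\triangle(O)\le 2(5+4/p)^2\triangle(K^*).\tag{1}$$

Gupta and Tangwongsan [5] have the simplest earlier analysis that we know. It proves the first inequality of (1) in every metric space. For single swaps it sorts the centers into three classes, compares the class sizes and builds $k$ swap pairs, which leads to the ratio 162 against $K^*$. To approach 50 it needs a partition procedure, separate lemmas for small and large groups, and fractionally weighted swaps.

Beretta et al. [6] swap in randomly sampled input points and compare them directly with the optimal centroids. Their ratio is about 26.65 for single swaps and about 10.48 for large swaps. They too construct a weighted family of test swaps.

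In this paper we prove the theorem of [4] without test swaps. We give each center a weight, and a center of small weight is the one to remove. This replaces the classification, counting and pairing of centers, and the summation over swaps. Swaps of several centers never enter the argument. The geometry reduces to one linear estimate, which covers both the reassignment of points and the restriction to input points.

Several ingredients are borrowed. The inequality in Lemma 2, the reassignment rule in its proof, and the use of the centroid identity come from [3]. The factor 2 in Lemma 1 is well known, and charging it only to the incoming center is done in [6]. In particular, we claim no new approximation record. Our contribution is the pigeonhole proof of Lemma 2, which we have not seen elsewhere, and the short complete analysis that it permits.

## 2 An Approximation Bound from One Swap

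The algorithm of [4] accepts a swap when it lowers the cost significantly. We make this precise with a threshold, as in [2]. Fix an integer $p\ge1$ and a real $\epsilon$ with $0\le\epsilon<3/5$.

1) Let $S$ be any set of $k$ input points.

2) While replacing at most $p$ centers of $S$ by equally many input points can lower the cost by more than $\epsilon\triangle(S)/k$, make any such replacement.

3) Output $S$.

**Theorem 1.** *For every $p\ge 1$, the output satisfies*

$$\triangle(S)\le\frac{80}{3-5\epsilon}\,\triangle(K^*)\qquad\text{and}\qquad\triangle(S)\le\frac{75}{3-5\epsilon}\,\triangle(O).$$

For an exact local optimum ($\epsilon=0$) the ratios are $80/3$ and $25$, so both bounds on $\triangle(S)$ in (1) follow for every $p$. The choice $\epsilon=1/15$ gives a 30-approximation.

The proof rests on two lemmas. The first bounds the cost of serving a whole cluster from one center.

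**Lemma 1.** *Let $C\subseteq P$ be nonempty with centroid $\mu$. Let $c$ be the input point closest to $\mu$, and let $t$ be the center of $S$ closest to $\mu$. Then*

$$\triangle^C(c)\le2\triangle^C(\mu)\qquad\text{and}\qquad\triangle^C(t)\le7\triangle^C(\mu)+\tfrac65\triangle^C(S).$$

*Proof.* Since $\sum_{x\in C}(x-\mu)=0$, every point $z$ satisfies

$$\triangle^C(z)=\triangle^C(\mu)+|C|\,\|\mu-z\|^2.\tag{2}$$

So if $z$ is the point of a finite set $K$ closest to $\mu$, then

$$\triangle^C(z)\le\triangle^C(\mu)+\sum_{x\in C}\|\mu-K(x)\|^2.$$

For $K=P$ we have $K(x)=x$, which gives the first claim. For $K=S$, apply $\|u+v\|^2\le6\|u\|^2+\frac65\|v\|^2$ with $u=\mu-x$ and $v=x-S(x)$. This inequality is a rearrangement of $\|5u-v\|^2\ge0$. □

The second lemma is the only place where local optimality is used.

**Lemma 2.** *Suppose that no single swap lowers the cost of $S$ by more than $\tau\ge0$. Let $C_1,\dots,C_k$ partition $P$, with empty parts allowed. For any $c_1,\dots,c_k\in P$ and any $t_1,\dots,t_k\in S$, not necessarily distinct,*

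$$3\triangle(S)\le A+2R+k\tau,\qquad\text{where}\quad A=\sum_j\triangle^{C_j}(c_j),\quad R=\sum_j\triangle^{C_j}(t_j).$$

*Proof.* Write $t(x)=t_j$ for $x\in C_j$. Define the gain of an index $j$ and the loss of a center $s\in S$ by

$$g_j=\triangle^{C_j}(S)-\triangle^{C_j}(c_j)-\tau,\qquad \ell(s)=\sum_{x\in P:\,S(x)=s}\big(\|x-t(x)\|^2-\|x-s\|^2\big).$$

Every term of $\ell(s)$ is nonnegative, because $t(x)\in S$. The gains sum to $\triangle(S)-A-k\tau$ and the losses sum to $R-\triangle(S)$. The claim is therefore that $\sum_jg_j\le2\sum_s\ell(s)$.

Suppose that this fails. Then $\lambda=\max_jg_j$ is positive. Give each center the weight

$$w(s)=2\ell(s)+\sum_{j:\,t_j=s}(2\lambda-g_j).$$

The $k$ weights add up to $2\sum_s\ell(s)+2k\lambda-\sum_jg_j<2k\lambda$, so some center $s$ has $w(s)<2\lambda$.

Each term $2\lambda-g_j$ is at least $\lambda$, so at most one index $j$ has $t_j=s$. If there is one, then $w(s)<2\lambda$ says that $2\ell(s)<g_j$. If there is none, it says that $\ell(s)<\lambda$, and we choose $j$ with $g_j=\lambda$. Either way,

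$$\ell(s)<g_j\qquad\text{and}\qquad t_i\ne s\ \text{ for all } i\ne j.$$

Let $S'=(S\setminus\{s\})\cup\{c_j\}$. Assign the points of $C_j$ to $c_j$. Assign each other point $x$ with $S(x)=s$ to $t(x)$, which lies in $S'$. Leave the remaining points where they are. This gives

$$\triangle(S')\le\triangle(S)-(g_j+\tau)+\ell(s)<\triangle(S)-\tau.$$

No subset of $S$ costs less than $S$, so $c_j\notin S$. Thus $S'$ comes from a single swap, contrary to the hypothesis. □

We can now combine the two lemmas.

*Proof of Theorem 1.* Let $K$ be $K^*$ or $O$, and partition $P$ into $C_1,\dots,C_k$ according to the closest center of $K$. For each nonempty $C_j$, with centroid $\mu_j$, take $c_j$ and $t_j$ from Lemma 1. For an empty part choose them arbitrarily. By (2), the costs $\triangle^{C_j}(\mu_j)$ sum to at most $\triangle(K)$. Hence

$$A\le2\triangle(K),\qquad R\le7\triangle(K)+\tfrac65\triangle(S).$$

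Since $p\ge1$, Lemma 2 applies to the output with $\tau=\epsilon\triangle(S)/k$. Substituting the bound on $R$ and multiplying by 5, we get

$$(3-5\epsilon)\triangle(S)\le5A+70\triangle(K).$$

For $K=K^*$ the right side is at most $80\triangle(K^*)$. For $K=O$ we may instead let the $c_j$ be the centers of $O$ themselves. Then $A=\triangle(O)$, and the right side is $75\triangle(O)$. □

## 3 A Run Time Polynomial in n, k and d

The approximation theorem is now proved. For completeness we also derive the run time stated with it in [4], counting arithmetic operations at unit cost.

**Theorem 2.** *Let $\epsilon>0$ and $L=\lceil(k/\epsilon)\ln(16n)\rceil$. From any initial set, the algorithm makes fewer than $kL$ swaps. For $p=1$ and fixed $\epsilon$, it can be run in time $O(k^3n^2d\log n)$.*

We measure progress by a packing number, of the kind familiar from the k-center problem [7]. For a set $S$ of $k$ input points, let $\rho(S)=\max_{x\in P}\|x-S(x)\|$. Let $N(S)$ be the largest size of a subset of $P$ whose pairwise distances all exceed $2\rho(S)$. Two points of such a subset cannot share a closest center, so $1\le N(S)\le k$.

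**Lemma 3.** *If $S$ and $S'$ are sets of $k$ input points with $\triangle(S')<\triangle(S)/(16n)$, then $N(S')>N(S)$.*

*Proof.* Put $\rho=\rho(S)$. We have $\rho(S')^2\le\triangle(S')$ and $\triangle(S)\le n\rho^2$, so $2\rho(S')<\rho/2$.

Let $Q$ be a subset attaining $N(S)$. Since $S\subseteq P$, there are input points $x,y$ at distance exactly $\rho$. If $q,q'\in Q$ satisfied $\|x-q\|<\rho/2$ and $\|y-q'\|<\rho/2$, we would get $0<\|q-q'\|<2\rho$, which is impossible. So one of $x,y$ is at distance at least $\rho/2$ from all of $Q$. Adding it to $Q$ gives a larger set whose pairwise distances exceed $2\rho(S')$. □

*Proof of Theorem 2.* Each swap multiplies the cost by less than $1-\epsilon/k$, so $L$ swaps multiply it by less than $1/(16n)$. By Lemma 3, a run of $kL$ swaps would produce $k+1$ distinct values of $N$ in $\{1,\dots,k\}$. This proves the first claim.

For $p=1$, begin each round by finding the two closest centers of every point in time $O(nkd)$, as is usual for k-medoids [8]. Each of the at most $nk$ single swaps can then be evaluated in time $O(nd)$. There are at most $kL=O(k^2\log n)$ rounds, which gives the stated total. □

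## 4 Conclusion

We have given a self-contained proof that local search over the input points is a constant approximation for k-means, with a run time polynomial in $n$, $k$ and $d$. The proof examines one swap, found by the pigeonhole principle, and its ratios are below those of [4] for every swap size. Lemma 2 uses no property of squared distances, so the same argument can replace the test swaps in the single-swap analyses of other objectives, such as k-median.
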